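# A Lower Bound on the Dispersion of Infinite Constellations in Arbitrarily Correlated Gaussian MIMO Fading

Claude

*Autonomous unpublished manuscript*

## Abstract

We study infinite constellations over fading channels with $t$ transmit and $r\ge t$ receive antennas. All transmit dimensions are used, and the receiver knows the fading matrix $\mathbf H$. In fast fading the dispersion is $t+\mathrm{Var}(\ln\det\mathbf H^\dagger\mathbf H)$. For $r=t$, Vituri's formulas show that the second term drops from $\pi^2t/6$ in parallel Rayleigh channels to $\ln t+O(1)$ in the i.i.d. Rayleigh channel. Spatially correlated fading was left open.

We prove that no correlation lowers this term much further. For every zero-mean, circularly symmetric, jointly Gaussian $\mathbf H$ that has full column rank almost surely,

$$\mathrm{Var}(\ln\det\mathbf H^\dagger\mathbf H)\ \ge\ \sum_{k=1}^{t}\frac1{r-t+2k-1}.$$

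This is more than half of the i.i.d. value, and more than $\frac12\ln t$ when $r=t$. The covariance is arbitrary and may be singular. The bound extends to temporal correlation, to rank-deficient line-of-sight components and to the cumulant generating function. We remove the factor one half when $t\le2$ or the columns are independent. Whether it can be removed in general remains open.

## 1 Introduction

The gains of a multiple input multiple output (MIMO) wireless link are commonly modeled as jointly Gaussian. Their covariance depends on the arrays and on the scatterers, and need not have any simple structure.

Infinite constellations (ICs) were introduced by Poltyrev [1] to study coding separately from shaping. Their analogue of rate is the normalized log density (NLD). In the spirit of [2], Ingber, Zamir and Feder [3] proved that over additive white Gaussian noise (AWGN), the best NLD at block length $n$ and error probability $\epsilon$ satisfies

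$$\delta^*(n,\epsilon)=\delta^*-\sqrt{\frac Vn}\,Q^{-1}(\epsilon)+O\!\left(\frac{\ln n}{n}\right).\tag{1.1}$$

Here $\delta^*$ is Poltyrev's capacity, $V$ is the channel dispersion and $Q$ is the Gaussian tail function.

Vituri and Feder [4] extended (1.1) to scalar fading. Vituri's thesis [5] treats i.i.d. Rayleigh MIMO fading, where

$$V=t+\mathrm{Var}(\ln\det\mathbf H^\dagger\mathbf H).$$

The first term is due to the noise, and we call the second the *fading term*. Section 5.6 of [5] shows that the fading term of the $t\times t$ i.i.d. channel is smaller than that of $t$ parallel channels, and attributes the gain to the dependence between the subchannels. Spatial correlation is listed there as an open problem.

This leads to the question of how much more a well-chosen dependence can gain. In particular, can the fading term of a square channel stay bounded as $t$ grows? Correlation is not always harmful, since it can raise the ergodic capacity above the i.i.d. value [6]. Moreover, the elementary bound obtained by scaling $\mathbf H$ gives only $t/r$, which is $1$ for a square channel.

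We show that no Gaussian correlation can even halve the i.i.d. fading term. The least fading term of a $t\times t$ Rayleigh channel therefore lies between $\frac12\ln t$ and $\ln t+O(1)$. We know of no earlier bound that holds for all covariances and grows with $t$. We also prove that i.i.d. fading is exactly optimal for $t\le2$ and among channels with independent columns. For $r=2t\to\infty$, correlation saves less than four percent of the fading term.

The i.i.d. calculation factors the determinant into independent gamma variables, which is not available under correlation. We use a property that does not involve the covariance: the maximal minors vanish to order $k$ on the matrices of corank $k$, a set of codimension $k(r-t+k)$. Following an idea of Klartag [7], we reduce to Gaussian measures of low rank that are centered on this set. Doing so for every $k$ gives one contribution to the variance per corank.

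Sections 2 and 3 contain definitions and earlier results. Section 4 proves the general bound, Section 5 gives sharper comparisons with the i.i.d. model, and Section 6 concludes. Two proofs are placed in appendices.

## 2 Basic Definitions

We fix notation in Section 2.1, describe the channel in Section 2.2 and identify its dispersion in Section 2.3.

### 2.1 Notation

Boldface letters denote vectors and matrices. The symbol $\preceq$ is the positive semidefinite order, and $\mathbf C^+$ is the pseudoinverse. For $\mathbf C\succeq0$, possibly singular, $CN(\mathbf a,\mathbf C)$ is the law of $\mathbf a+\mathbf C^{1/2}\mathbf g$, where $\mathbf g$ has i.i.d. circularly symmetric $CN(0,1)$ entries. Expectation under this law is written $E_{\mathbf a,\mathbf C}$.

The trigamma function $\psi'(x)=\sum_{j\ge0}(x+j)^{-2}$ is the variance of the logarithm of a gamma variable of shape $x$. Comparison with integrals gives

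$$\frac1x<\psi'(x)<\frac1{x-1/2},\qquad x>\tfrac12.\tag{2.1}$$

### 2.2 Channel Model

The channel is

$$\mathbf y_i=\mathbf H_i\mathbf x_i+\mathbf z_i,\qquad \mathbf H_i\in\mathbb C^{r\times t},\quad t\le r.$$

The noise is i.i.d. $CN(0,\sigma^2\mathbf I_r)$ and independent of the fading. Only the receiver knows the fading. Time is divided into frames of $T$ channel uses, and the fading in different frames is i.i.d. Fast fading is the case $T=1$, in which we write $\mathbf H=\mathbf H_1$.

**Definition 2.1 (Gaussian fading).** The fading is *Gaussian* if the vector of all entries of $\mathbf H_1,\dots,\mathbf H_T$ has a law $CN(\mathbf a,\mathbf C)$, and each $\mathbf H_i$ has rank $t$ almost surely. It is *Rayleigh* if also $\mathbf a=0$.

We write

$$W_i=\ln\det\mathbf H_i^\dagger\mathbf H_i,\qquad W=\sum_{i=1}^TW_i,\qquad \Lambda(s)=\ln E\{e^{sW}\}-sE\{W\}.$$

### 2.3 Infinite Constellations and Channel Dispersion

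We use the definitions of [5] for full dimensional transmission. An IC is a locally finite set $S\subset\mathbb C^{nt}$. Let $\mathrm{Cb}(a)$ be the centered cube of side $a$ in $\mathbb C^{nt}=\mathbb R^{2nt}$, and let $M(S,a)=|S\cap\mathrm{Cb}(a)|$. The NLD and the average error probability are

$$\delta=\frac1n\ln\limsup_{a\to\infty}\frac{M(S,a)}{a^{2nt}},\qquad
P_e(S)=E\Big\{\limsup_{a\to\infty}\frac1{M(S,a)}\sum_{\mathbf x\in S\cap\mathrm{Cb}(a)}P_e(\mathbf x\mid\mathbf H_1,\dots,\mathbf H_n)\Big\},$$

with maximum likelihood decoding. The supremum of $\delta$ subject to $P_e(S)\le\epsilon$ is $\delta^*(n,\epsilon)$.

**Proposition 2.1.** Fix a Gaussian fading law and $0<\epsilon<1$. Then (1.1) holds as $n\to\infty$ through multiples of $T$, with

$$\delta^*=\frac{E\{W\}}T-t\ln(\pi e\sigma^2),\qquad V=t+\frac{\mathrm{Var}(W)}T.$$

This is a routine extension of [5, Theorem 5.1]. It is proved in Appendix B.

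## 3 Previous Results

Section 3.1 recalls what is known about the fading term. Section 3.2 states the mathematical results that we draw on.

### 3.1 The Fading Term in Particular Models

Define

$$v_m=\sum_{k=1}^m\psi'(r-t+k),\qquad 1\le m\le t.$$

For i.i.d. $CN(0,1)$ entries, $\det\mathbf H^\dagger\mathbf H$ is a product of independent gamma variables of shapes $r-t+1,\dots,r$ [8]. Hence $V=t+v_t$ [5, Section 5.4]. When $r=t$ we have $v_t=\ln t+O(1)$, whereas $t$ independent parallel Rayleigh channels have $V=t+\pi^2t/6$.

Shin, Win, Lee and Chiani [9] computed the cumulants of the mutual information under Kronecker correlation. For a square channel, such correlation only adds a constant to $W$. Moustakas and Simon [10] used the replica method to calculate the variance of the mutual information of correlated multipath channels with many antennas. Both works evaluate structured models, and neither gives a bound that is uniform over all covariances.

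### 3.2 Gaussian Measures and Algebraic Sets

**Small values of polynomials.** If $P$ is a nonzero real polynomial of degree at most $d$ in independent standard Gaussian variables, then [11]

$$\Pr\{|P|\le u\,E|P|\}\le c\,d\,u^{1/d},\qquad u>0,\tag{3.1}$$

with an absolute constant $c$. Consequently $\ln|P|$ has a finite moment generating function near zero. Its moments are bounded in terms of $d$ and $|\ln E|P||$.

**Determinantal varieties.** The $r\times t$ matrices of rank at most $t-k$ form an irreducible algebraic set $\mathcal D_k$ of complex codimension $k(r-t+k)$ [12, Proposition 12.2].

**Intersections.** Let $\mathcal Z\subset\mathbb C^N$ be an irreducible algebraic set of codimension at most $d$, and let $\mathcal L$ be an affine subspace of dimension greater than $d$. Every component of $\mathcal Z\cap\mathcal L$ has positive dimension [13, Proposition I.7.1]. So every point of $\mathcal Z\cap\mathcal L$ lies on an algebraic curve in this set. Parametrizing a branch of that curve gives a nonconstant holomorphic disc in $\mathcal Z\cap\mathcal L$ centered at the point.

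**Localization.** Let $\mathcal Z$ contain the origin and be the zero set of a holomorphic map $\mathbb C^N\to\mathbb C^d$ for which $0$ is a regular value. Using Eldan's stochastic localization [14], Klartag [7, Theorem 3.3] wrote the standard Gaussian measure as a mixture of complex Gaussian measures. Each is centered on $\mathcal Z$, and its covariance has rank at most $d$ and is dominated by the original covariance. He used this to bound the measure of neighborhoods of $\mathcal Z$. Our sets are singular, so we prove a version of this principle that allows singularities (Lemma 4.1).

## 4 Dispersion under Arbitrary Correlation

The main result is stated in Section 4.1. Section 4.2 supplies two lemmas, and Section 4.3 combines them into a bound for general polynomials. Section 4.4 applies that bound to determinants. Section 4.5 discusses memory and error exponents.

### 4.1 Main Result

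**Theorem 4.1.** Let $1\le m\le t\le r$ and $\nu_k=r-t+2k-1$. Consider any Gaussian fading in which every mean $E\{\mathbf H_i\}$ has rank at most $t-m$. Then

$$V\ \ge\ t+\sum_{k=1}^m\frac1{\nu_k}.\tag{4.1}$$

More generally, for every $s>-\nu_1$,

$$\frac{\Lambda(s)}T\ \ge\ \sum_{k=1}^m\Big[(\nu_k+s)\ln\Big(1+\frac s{\nu_k}\Big)-s\Big].\tag{4.2}$$

Rayleigh fading is the case $m=t$. For $m<t$, the line-of-sight component may be arbitrarily strong.

**Corollary 4.1.** Fix $m,t,r,T$, and let $V_{\min}$ be the infimum of $V$ over the channels in Theorem 4.1. Then

$$\tfrac12v_m<V_{\min}-t\le v_m.$$

In particular, for square Rayleigh channels, $\frac12\ln t<V_{\min}-t\le\ln t+O(1)$.

*Proof.* By (2.1),

$$\tfrac12\psi'(r-t+k)<\frac1{2(r-t)+2k-1}\le\frac1{\nu_k},$$

so the lower bound follows from (4.1). For the upper bound take $\mathbf H_i=\mathrm{diag}(\mathbf I_{t-m},\mathbf G_i)$, where the $\mathbf G_i$ are independent $(r-t+m)\times m$ matrices with i.i.d. $CN(0,1)$ entries. For $r=t$, (2.1) also gives $\ln t<v_t\le\ln t+O(1)$. ∎

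### 4.2 Localization and Growth

The first lemma lowers the rank of the covariance while keeping the mean on a given algebraic set.

**Lemma 4.1 (Localization).** Let $\mathcal Z\subset\mathbb C^N$ be an algebraic set whose irreducible components all have codimension at most $d$. Let $\mathbf a\in\mathcal Z$ and $\mathbf C\succeq0$, and let $\phi:\mathbb C^N\to[0,\infty]$ be lower semicontinuous. Then

$$E_{\mathbf a,\mathbf C}\{\phi\}\ \ge\ \inf\big\{E_{\mathbf b,\mathbf B}\{\phi\}:\ \mathbf b\in\mathcal Z,\ 0\preceq\mathbf B\preceq\mathbf C,\ \mathrm{rank}\,\mathbf B\le d\big\}.$$

The proof is in Appendix A.

The second lemma is a Gaussian form of the classical monotonicity behind Lelong numbers. From here on, $\mathbf p$ is a vector of holomorphic polynomials on $\mathbb C^N$, and $F=\ln\|\mathbf p\|^2$.

**Lemma 4.2 (Growth).** Suppose that every component of $\mathbf p$ vanishes to order at least $\mu$ at $\mathbf a$, and that $\mathbf p$ is not identically zero on $\mathbf a+\mathrm{range}\,\mathbf C$. Then

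$$\theta\mapsto E_{\mathbf a,\theta\mathbf C}\{F\}-\mu\ln\theta$$

is finite and nondecreasing on $(0,\infty)$.

*Proof.* Finiteness follows from (3.1). For fixed $\mathbf x$, the map $\zeta\mapsto\zeta^{-\mu}\mathbf p(\mathbf a+\zeta\mathbf x)$ is polynomial. It is nonzero for almost every $\mathbf x\sim CN(0,\mathbf C)$. The logarithm of its squared norm is then subharmonic, so its average over the circle $|\zeta|^2=\theta$ is nondecreasing in $\theta$. Average over $\mathbf x$, whose law is invariant under multiplication by a phase. ∎

### 4.3 A Bound for Polynomials with Multiple Zeros

**Theorem 4.2.** Let $\mu$ and $\nu_1\le\dots\le\nu_m$ be positive integers, and put $d_k=\mu(\nu_1+\dots+\nu_k)$. Let $\mathbb C^N=\mathcal Z_0\supset\mathcal Z_1\supset\dots\supset\mathcal Z_m$ be algebraic sets such that, for $1\le k\le m$:

1. every irreducible component of $\mathcal Z_k$ has codimension at most $d_k$;
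2. every component of $\mathbf p$ vanishes to order at least $\mu k$ at every point of $\mathcal Z_k$.

Let $\mathbf a\in\mathcal Z_m$ and $\mathbf C\succeq0$, with $\mathbf p$ not identically zero on $\mathbf a+\mathrm{range}\,\mathbf C$. Then, for $s>-\nu_1$,

$$\ln E_{\mathbf a,\mathbf C}\{e^{sF}\}-sE_{\mathbf a,\mathbf C}\{F\}\ \ge\ \mu\sum_{k=1}^m\Big[(\nu_k+s)\ln\Big(1+\frac s{\nu_k}\Big)-s\Big].$$

*Proof.* At level $k$ we localize on $\mathcal Z_k$ and then rescale the covariance. Rescaling introduces a quadratic term through the likelihood ratio, so the induction must allow such terms.

**Step 1: setup.** Assume $s\neq0$. Put $\lambda_k=1/\nu_k$ for $k\le m$, $\lambda_{m+1}=0$, and $c_k=1+s\lambda_k$. The $\lambda_k$ are nonincreasing and the $c_k$ are positive.

Consider real functions of the form

$$q(\mathbf h)=\mathbf h^\dagger\mathbf A\mathbf h+\mathrm{Re}(\mathbf w^\dagger\mathbf h)+\text{const},\qquad \mathbf A=\mathbf A^\dagger.$$

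For $\lambda\ge0$, call $q$ *$(\mathbf C,\lambda)$-admissible* if $\mathbf C^{1/2}\mathbf A\mathbf C^{1/2}\preceq\lambda\mathbf I$. Adding a constant to $q$ preserves admissibility. So does replacing $\mathbf C$ by any $\mathbf B$ with $0\preceq\mathbf B\preceq\mathbf C$, because then $\mathbf B^{1/2}=\mathbf C^{1/2}\mathbf K$ for a contraction $\mathbf K$.

Let $\varphi(u)=e^u-1-u\ge0$, with $\varphi(\pm\infty)=\infty$. Every integrable random variable $U$ satisfies

$$\inf_{c\in\mathbb R}E\{\varphi(U-c)\}=\ln E\{e^U\}-E\{U\},\tag{4.3}$$

where both sides may be infinite. Define $\beta_0=0$ and

$$\beta_k=\beta_{k-1}+(d_k+s\mu k)\ln\frac{c_k}{c_{k+1}}-d_k(c_k-c_{k+1}).$$

We prove the following by induction on $k=0,\dots,m$.

> **Claim $k$.** For every $\mathbf a\in\mathcal Z_k$, every $\mathbf C\succeq0$ and every $(\mathbf C,\lambda_{k+1})$-admissible $q$, we have $E_{\mathbf a,\mathbf C}\{\varphi(s(F-q))\}\ge\beta_k$.

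Claim $0$ holds because $\varphi\ge0$. Let $k\ge1$ and assume Claim $k-1$.

**Step 2: localization.** The function $\varphi(s(F-q))$ is continuous with values in $[0,\infty]$. By Lemma 4.1 and the preservation of admissibility, it suffices to prove Claim $k$ when

$$\ell:=\mathrm{rank}\,\mathbf C\le d_k.$$

If $\mathbf p$ vanishes identically on $\mathbf a+\mathrm{range}\,\mathbf C$, the expectation in the claim is infinite. We may therefore assume that it does not. Then $F$ is integrable under $CN(\mathbf a,\theta\mathbf C)$ for every $\theta>0$.

**Step 3: rescaling.** Set $\theta=c_k/c_{k+1}$, so that

$$\frac{\theta-1}s=\frac{\lambda_k-\lambda_{k+1}}{c_{k+1}}\ge0.\tag{4.4}$$

Let $R(\mathbf h)=(\mathbf h-\mathbf a)^\dagger\mathbf C^+(\mathbf h-\mathbf a)$. The density of $CN(\mathbf a,\mathbf C)$ with respect to $CN(\mathbf a,\theta\mathbf C)$ is $\theta^\ell e^{-(1-1/\theta)R}$. Define

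$$q'=q+\frac{(1-1/\theta)R-\ell\ln\theta}s,\qquad U=s(F-q),\qquad U'=s(F-q').$$

Then

$$E_{\mathbf a,\mathbf C}\{e^U\}=E_{\mathbf a,\theta\mathbf C}\{e^{U'}\}.\tag{4.5}$$

Let $\mathbf A'$ be the Hermitian matrix of $q'$, and let $\boldsymbol\Pi$ be the orthogonal projection onto $\mathrm{range}\,\mathbf C$. By (4.4),

$$\theta\,\mathbf C^{1/2}\mathbf A'\mathbf C^{1/2}=\theta\,\mathbf C^{1/2}\mathbf A\mathbf C^{1/2}+\frac{\theta-1}s\boldsymbol\Pi\ \preceq\ \frac{\theta c_{k+1}-1}s\,\mathbf I=\lambda_k\mathbf I.$$

Thus $q'$ plus any constant is $(\theta\mathbf C,\lambda_k)$-admissible. Since $\mathbf a\in\mathcal Z_{k-1}$, Claim $k-1$ and (4.3) give

$$\ln E_{\mathbf a,\theta\mathbf C}\{e^{U'}\}\ge\beta_{k-1}+E_{\mathbf a,\theta\mathbf C}\{U'\}.$$

Combining this with (4.3) and (4.5),

$$E_{\mathbf a,\mathbf C}\{\varphi(U)\}\ge\beta_{k-1}+E_{\mathbf a,\theta\mathbf C}\{U'\}-E_{\mathbf a,\mathbf C}\{U\}.\tag{4.6}$$

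**Step 4: the gain at level $k$.** Since $E_{\mathbf a,\theta\mathbf C}\{R\}=\theta\ell$, the difference of expectations in (4.6) equals

$$s\big(E_{\mathbf a,\theta\mathbf C}\{F\}-E_{\mathbf a,\mathbf C}\{F\}\big)-s(\theta-1)\,\mathrm{tr}(\mathbf A\mathbf C)-\ell(\theta-1-\ln\theta).\tag{4.7}$$

We bound the three terms in turn.

- By (4.4), $\theta\ge1$ if $s>0$, and $\theta\le1$ if $s<0$. In both cases Lemma 4.2 shows that the first term is at least $s\mu k\ln\theta$.
- The matrix $\mathbf C^{1/2}\mathbf A\mathbf C^{1/2}$ has at most $d_k$ nonzero eigenvalues, each at most $\lambda_{k+1}$. Hence $\mathrm{tr}(\mathbf A\mathbf C)\le\lambda_{k+1}d_k$. Also $s(\theta-1)\ge0$.
- We have $\theta-1-\ln\theta\ge0$ and $\ell\le d_k$.

Therefore (4.7) is at least

$$(d_k+s\mu k)\ln\theta-d_k(\theta-1)(1+s\lambda_{k+1})=\beta_k-\beta_{k-1}.$$

This proves Claim $k$.

**Step 5: summation.** Constants are $(\mathbf C,0)$-admissible. By Claim $m$ and (4.3), the left side of the theorem is at least $\beta_m$. Summing by parts, with $c_{m+1}=1$ and $d_k-d_{k-1}=\mu\nu_k$ (where $d_0=0$), gives

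$$\beta_m=\mu\sum_{k=1}^m\big[(\nu_k+s)\ln c_k-\nu_k(c_k-1)\big].$$

This is the stated bound. ∎

### 4.4 Proof of the Main Result

Identify $(\mathbf H_1,\dots,\mathbf H_T)$ with a point of $\mathbb C^{Trt}$. Let $\mathbf p$ list all products of $T$ maximal minors, one from each $\mathbf H_i$. The Cauchy–Binet formula gives $F=W$.

Take $\mathcal Z_k=\mathcal D_k\times\dots\times\mathcal D_k$, with $T$ factors. This set is irreducible, and its codimension is

$$Tk(r-t+k)=T(\nu_1+\dots+\nu_k).$$

Let $\mathbf M\in\mathcal D_k$. A maximal minor of $\mathbf M+\mathbf X$ is a signed sum of products of a $j\times j$ minor of $\mathbf M$ and a $(t-j)\times(t-j)$ minor of $\mathbf X$. Only terms with $j\le t-k$ can be nonzero, and these have degree at least $k$ in $\mathbf X$. So every component of $\mathbf p$ vanishes to order at least $Tk$ on $\mathcal Z_k$.

By assumption the mean lies in $\mathcal Z_m$, and $\mathbf p\neq0$ almost surely. Theorem 4.2 with $\mu=T$ gives (4.2). Dividing by $s^2/2$ and letting $s\to0$ gives

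$$\frac{\mathrm{Var}(W)}T\ge\sum_{k=1}^m\frac1{\nu_k}.$$

Proposition 2.1 now yields (4.1). ∎

### 4.5 Relation to Channels with Memory and to Error Exponents

If the fading is constant over a frame, then $V=t+T\,\mathrm{Var}(W_1)$. Applying the theorem to a single matrix gives

$$V\ge t+T\sum_{k=1}^m\frac1{\nu_k}.$$

For long coherence times the fading term dominates, so the bound controls the main part of the dispersion.

The inequality $\mathrm{Var}(W)/T\ge\sum_k1/\nu_k$ allows any Gaussian dependence inside the frame. It therefore also bounds the long-run variance of $\{W_i\}$, whenever that exists, for a stationary Gaussian fading process with the same rank conditions. This is the MIMO counterpart of the quantity in [5, Chapter 4].

The high-SNR Gallager function calculated in [5, Appendix J] can be written as

$$E_0(\rho)=\rho C-t\big[(1+\rho)\ln(1+\rho)-\rho\big]-\Lambda(-\rho),$$

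where $C$ is the high-SNR mutual information of the uniform input. For $0\le\rho<1$, inequality (4.2) bounds $E_0(\rho)-\rho C$ from above, uniformly over all covariances.

## 5 Comparison to the I.I.D. Model

This section concerns fast fading. Section 5.1 removes or reduces the factor one half in several cases. Section 5.2 proves an exact extremal property of i.i.d. fading for a related quantity. Section 5.3 shows that joint Gaussianity is needed.

### 5.1 Comparison in Terms of Channel Dispersion

**Theorem 5.1.** Consider Rayleigh fast fading.

(a) For every covariance,

$$V-t\ \ge\ t^2\,\psi'\!\Big(rt-\frac{t(t-1)}2\Big)\ >\ \frac{2t}{2r-t+1}.$$

(b) If $\mathbf H\mathbf M$ has independent columns for some fixed invertible matrix $\mathbf M$, then $V\ge t+v_t$.

(c) If $t\le2$, then $V\ge t+v_t$ for every covariance.

The i.i.d. channel attains equality in (b) and (c).

Part (b) covers the Kronecker model and the jointly correlated model of [15]. For $r>t$, (2.1) and convexity give $v_t<\ln\frac r{r-t}$. Part (a) therefore implies

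$$\frac{V-t}{v_t}>\frac{2t}{(2r-t+1)\ln\frac r{r-t}}.$$

The right side tends to $1$ as $t/r\to0$, and to $2/(3\ln2)>0.96$ for $r=2t\to\infty$.

*Proof.* In (b), replacing $\mathbf H$ by $\mathbf H\mathbf M$ adds a constant to $W$, so we take $\mathbf M=\mathbf I$.

We may assume that the covariance is nonsingular. Otherwise replace $\mathbf H$ by $\mathbf H+\eta\mathbf G$, where $\mathbf G$ is an independent i.i.d. matrix, and let $\eta\to0$. This preserves independence of the columns. The log-determinants converge almost surely and have bounded fourth moments by (3.1), so their variances converge.

Use Gram–Schmidt coordinates $\mathbf H=\mathbf U\mathbf R$, as in the classical Bartlett decomposition. Here $\mathbf U$ has orthonormal columns $\mathbf u_j$, and $\mathbf R$ is upper triangular with complex diagonal $\mathbf x=(x_1,\dots,x_t)$. The phases of the $x_j$ are chosen uniformly at random.

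The part of column $j$ orthogonal to the earlier columns is $x_j\mathbf u_j$, and it ranges over a space of dimension $r-j+1$. Polar coordinates in these spaces show that $(\mathbf U,\mathbf R)$ has density proportional to

$$f_{\mathbf H}(\mathbf U\mathbf R)\prod_{j=1}^t|x_j|^{2(r-j)}.$$

The reference measure is uniform in $\mathbf U$ and Lebesgue in $\mathbf R$, and $f_{\mathbf H}$ is the density of $\mathbf H$.

For fixed $\mathbf U$, the first factor is a centered Gaussian function of $\mathbf R$. Integrating out the entries above the diagonal gives

$$f(\mathbf x\mid\mathbf U)\ \propto\ e^{-\mathbf x^\dagger\mathbf K\mathbf x}\prod_{j=1}^t|x_j|^{2(r-j)},\qquad W=\sum_{j=1}^t\ln|x_j|^2,\tag{5.1}$$

where $\mathbf K$ is positive definite and depends on $\mathbf U$. By the law of total variance, it suffices to bound $\mathrm{Var}(W\mid\mathbf U)$.

**(a)** By homogeneity, under (5.1) the variable $G=\mathbf x^\dagger\mathbf K\mathbf x$ is gamma distributed with shape

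$$\sum_{j=1}^t(r-j+1)=rt-\frac{t(t-1)}2,$$

and it is independent of $\mathbf x/\sqrt G$. Since $W$ is $t\ln G$ plus a function of $\mathbf x/\sqrt G$, the first inequality follows. The second follows from (2.1).

**(b)** The function $f_{\mathbf H}(\mathbf U\mathbf R)$ factors over the columns of $\mathbf R$, so $\mathbf K$ is diagonal. The variables $K_{jj}|x_j|^2$ are then conditionally independent and gamma distributed with shapes $r-j+1$. Hence $\mathrm{Var}(W\mid\mathbf U)=v_t$.

**(c)** The case $t=1$ is contained in (b), so let $t=2$. Rescaling $x_1$ and $x_2$ leaves the conditional variance unchanged. We may thus assume $K_{11}=K_{22}=1$ and $c=|K_{12}|<1$.

Averaging the exponential of the cross term over the phases gives $\sum_j(c|x_1x_2|)^{2j}/j!^2$. Hence, for $s>-1$,

$$E\{e^{sW}\mid\mathbf U\}\propto\Gamma(r+s)\,\Gamma(r-1+s)\,S(s),\qquad
S(s)=\sum_{j\ge0}\frac{(r+s)_j\,(r-1+s)_j}{j!^2}\,c^{2j},$$

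where $(\cdot)_j$ is the rising factorial. The binomial series and Parseval's identity give

$$\begin{aligned}
S(s)&=\frac1{2\pi}\int_{-\pi}^{\pi}(1-ce^{\mathrm i\omega})^{-(r+s)}(1-ce^{-\mathrm i\omega})^{-(r-1+s)}\,d\omega\\
&=\frac1{2\pi}\int_{-\pi}^{\pi}|1-ce^{\mathrm i\omega}|^{-2(r+s)}(1-c\cos\omega)\,d\omega.
\end{aligned}$$

The weight $1-c\cos\omega$ is positive, so $\ln S$ is convex by Hölder's inequality. Taking two derivatives of $\ln E\{e^{sW}\mid\mathbf U\}$ at $s=0$ yields

$$\mathrm{Var}(W\mid\mathbf U)\ge\psi'(r)+\psi'(r-1)=v_2.\qquad∎$$

### 5.2 Comparison in Terms of the Volume Gain

One channel use multiplies volumes by $D=\det\mathbf H^\dagger\mathbf H$. The relative variance of $D$ is minimized exactly by i.i.d. fading.

**Theorem 5.2.** For Rayleigh fast fading with any covariance,

$$\frac{E\{D^2\}}{(E\{D\})^2}\ \ge\ \frac{r+1}{r-t+1},$$

with equality for i.i.d. entries.

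*Proof.* We count partial derivatives, as Nisan and Wigderson did for arithmetic circuits [16]. Write $\mathbf H$ as a linear function of a standard complex Gaussian vector $\mathbf g$. Let $\mathbf p(\mathbf g)$ be its vector of maximal minors, so that $D=\|\mathbf p\|^2$.

Let $\mathbf M_k$ be the Gram matrix, in Gaussian $L^2$, of the functions $\partial^\alpha\mathbf p/\sqrt{\alpha!}$ with $|\alpha|=k$. Parseval's identity for complex Hermite polynomials gives

$$E\{D^2\}=\sum_{\alpha,\beta}\frac{|E\{\partial^\alpha\bar\partial^\beta D\}|^2}{\alpha!\,\beta!}\ \ge\ \sum_{k=0}^t\mathrm{tr}\,\mathbf M_k^2.$$

Distinct monomials are orthogonal, and $E|\partial^\alpha\mathbf g^\kappa|^2/\alpha!=\kappa!\binom\kappa\alpha$. Since $\mathbf p$ is homogeneous of degree $t$, it follows that $\mathrm{tr}\,\mathbf M_k=\binom tkE\{D\}$.

Now differentiate the vector of minors with respect to $k$ matrix entries. The result is zero unless these entries lie in distinct rows and distinct columns. In that case it is determined, up to one overall sign, by the sets of rows and columns. The chain rule therefore gives $\mathrm{rank}\,\mathbf M_k\le\binom rk\binom tk$.

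By the Cauchy–Schwarz inequality, $\mathrm{tr}\,\mathbf M_k^2\ge(\mathrm{tr}\,\mathbf M_k)^2/\mathrm{rank}\,\mathbf M_k$. Hence

$$\frac{E\{D^2\}}{(E\{D\})^2}\ge\sum_{k=0}^t\frac{\binom tk}{\binom rk}=\binom rt^{-1}\sum_{k=0}^t\binom{r-k}{r-t}=\frac{r+1}{r-t+1}.$$

For i.i.d. entries, the gamma factorization gives $\prod_{j=r-t+1}^r(j+1)/j$, which is the same value. ∎

The logarithm of this ratio equals $\int_0^2\min(s,2-s)\,\Lambda''(s)\,ds$. So i.i.d. fading exactly minimizes a weighted average of $\Lambda''$ over $[0,2]$. This does not settle the corresponding question for the fading term, which is $\Lambda''(0)$.

### 5.3 The Role of Joint Gaussianity

**Proposition 5.1.** There is a random $2\times2$ matrix with uncorrelated entries, each distributed as $CN(0,1)$, for which $\ln\det\mathbf H^\dagger\mathbf H$ is constant.

*Proof.* Let $c=\ln2$. We couple two unit exponential variables $X$ and $Y$ as follows. For $0\le x\le c/2$, place mass $\frac12e^{-x}dx$ at each of the four points $(x,c\pm x)$ and $(c\pm x,x)$.

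Each marginal of this measure has density $e^{-y}$ on $[0,c/2]$, and density $\frac12e^{-|y-c|}\le e^{-y}$ on $[c/2,3c/2]$. The missing mass lies in $[c/2,\infty)$, and we place it on the diagonal $X=Y$.

In every case $|X-Y|\le c\le X+Y$. Hence there is $\omega=\omega(X,Y)\in[0,\pi]$ with $|X-Ye^{\mathrm i\omega}|=c$. The matrix

$$\begin{pmatrix}\sqrt X&\sqrt Y\,e^{\mathrm i\omega}\\ \sqrt Y&\sqrt X\end{pmatrix}$$

has determinant of modulus $c$. Multiplying its rows and columns by independent uniform phases makes the entries uncorrelated and $CN(0,1)$. ∎

Thus Gaussian marginals and a prescribed covariance do not by themselves force a positive fading term.

## 6 Summary and Conclusions

We asked how far the reduction in dispersion found in [5] can be pushed by correlating the channel gains. For jointly Gaussian Rayleigh fading with $t\le r$ and full dimensional transmission, the fading term always exceeds half of its i.i.d. value. Its least possible order for square arrays is therefore $\ln t$. The i.i.d. value is the exact minimum for $t\le2$ and among channels with independent columns.

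We conjecture that $V\ge t+v_t$ for every Rayleigh covariance, but we have not proved it. A proof would need more than the codimensions and multiplicities used in Theorem 4.2. Indeed, let $\mathbf p=\mathbf h_1\otimes\dots\otimes\mathbf h_t$, where the $\mathbf h_k\in\mathbb C^{2k-1}$ are independent standard Gaussian vectors, and let $\mathcal Z_k=\{\mathbf h_1=\dots=\mathbf h_k=0\}$. This example satisfies the hypotheses with the same parameters as the square determinant, yet

$$\mathrm{Var}(F)=\sum_{k=1}^t\psi'(2k-1)=\tfrac12\ln t+O(1).$$

## Appendix A: Proof of the Localization Lemma

We may assume $E_{\mathbf a,\mathbf C}\{\phi\}<\infty$. Fix $\eta>0$. On the closed set

$$\mathcal K=\{(\mathbf b,\mathbf B):\mathbf b\in\mathcal Z,\ 0\preceq\mathbf B\preceq\mathbf C\}$$

define

$$J_\phi(\mathbf b,\mathbf B)=E_{\mathbf b,\mathbf B}\{\phi\}+\eta\big(\|\mathbf b\|^2+2\,\mathrm{tr}\,\mathbf B\big).$$

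**Smooth functions.** Suppose first that $\phi\ge0$ is smooth with compact support. Then $J_\phi$ is continuous and has compact sublevel sets, so it attains its minimum at some $(\mathbf b,\mathbf B)\in\mathcal K$. We claim that $\mathrm{rank}\,\mathbf B\le d$.

Suppose not. By the intersection property in Section 3.2, there is a nonconstant holomorphic map $\mathbf f$ from a disc into $\mathrm{range}\,\mathbf B$ such that $\mathbf f(0)=0$ and $\mathbf b+\mathbf f(\zeta)\in\mathcal Z$ for all $\zeta$. Let $j\ge1$ be its order of vanishing at $0$.

For small $\tau>0$ and a uniform angle $\omega$, put

$$\boldsymbol\xi=\mathbf f(\tau e^{\mathrm i\omega}),\qquad\boldsymbol\Delta=E\{\boldsymbol\xi\boldsymbol\xi^\dagger\}.$$

Then $\|\boldsymbol\xi\|=\Theta(\tau^j)$ uniformly in $\omega$, so $\mathrm{tr}\,\boldsymbol\Delta=\Theta(\tau^{2j})$. The range of $\boldsymbol\Delta$ lies in that of $\mathbf B$. For small $\tau$ we therefore have $\boldsymbol\Delta\preceq\mathbf B$, and $(\mathbf b+\boldsymbol\xi,\mathbf B-\boldsymbol\Delta)\in\mathcal K$.

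The mean value property of holomorphic functions gives $E\{\boldsymbol\xi\}=0$ and $E\{\boldsymbol\xi\boldsymbol\xi^{\mathsf T}\}=0$. Thus $\boldsymbol\xi$ and $\boldsymbol\xi'\sim CN(0,\boldsymbol\Delta)$, viewed as real vectors, have the same moments up to order two.

The function $\Psi(\mathbf x)=E_{\mathbf b+\mathbf x,\mathbf B-\boldsymbol\Delta}\{\phi\}$ has third derivatives bounded independently of $\tau$. Taylor's formula gives

$$E\{\Psi(\boldsymbol\xi)\}=E\{\Psi(\boldsymbol\xi')\}+O(\tau^{3j})=E_{\mathbf b,\mathbf B}\{\phi\}+O(\tau^{3j}).$$

Also $E\|\mathbf b+\boldsymbol\xi\|^2=\|\mathbf b\|^2+\mathrm{tr}\,\boldsymbol\Delta$. Hence

$$E\{J_\phi(\mathbf b+\boldsymbol\xi,\mathbf B-\boldsymbol\Delta)\}=J_\phi(\mathbf b,\mathbf B)-\eta\,\mathrm{tr}\,\boldsymbol\Delta+O(\tau^{3j}).$$

For small $\tau$ this is below the minimum, a contradiction.

**General functions.** A nonnegative lower semicontinuous $\phi$ is the increasing limit of nonnegative smooth functions $\phi_i$ with compact support. Let $(\mathbf b_i,\mathbf B_i)$ minimize $J_{\phi_i}$. Then $\mathrm{rank}\,\mathbf B_i\le d$ and

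$$J_{\phi_i}(\mathbf b_i,\mathbf B_i)\le J_{\phi_i}(\mathbf a,\mathbf C)\le J_\phi(\mathbf a,\mathbf C).$$

These pairs are bounded, so a subsequence converges to some $(\mathbf b,\mathbf B)\in\mathcal K$ with $\mathrm{rank}\,\mathbf B\le d$. For $i\ge h$ we have $E_{\mathbf b_i,\mathbf B_i}\{\phi_h\}\le J_\phi(\mathbf a,\mathbf C)$. Let $i\to\infty$ along the subsequence, and then let $h\to\infty$ using monotone convergence. This gives

$$E_{\mathbf b,\mathbf B}\{\phi\}\le E_{\mathbf a,\mathbf C}\{\phi\}+\eta\big(\|\mathbf a\|^2+2\,\mathrm{tr}\,\mathbf C\big).$$

Since $\eta>0$ is arbitrary, the lemma follows. ∎

## Appendix B: Proof of the Dispersion Formula

Projecting the output onto the column spaces of the fading matrices gives an equivalent channel $\mathbf y=\mathbf A\mathbf x+\mathbf z$ on $\mathbb C^{nt}$. The noise $\mathbf z\sim CN(0,\sigma^2\mathbf I)$ is independent of the fading, and we denote its density by $f$. The map $\mathbf A$ multiplies volumes by $e^L$, where $L=\sum_{i=1}^nW_i$.

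Put $\imath=L+\ln f(\mathbf z)$. With $\delta^*$ and $V$ as in Proposition 2.1, this variable has mean $n\delta^*$ and variance $nV$. It is a sum of $n/T$ i.i.d. terms, whose third absolute moments are finite by (3.1).

**Converse part.** Fix the fading, a threshold $\theta>0$ and a radius $\varrho$. If $\mathcal V_{\mathbf x}$ is the decoding region of $\mathbf x$, then

$$1-P_e(\mathbf x\mid\mathbf A)\le\Pr\{f(\mathbf z)>\theta\}+\Pr\{\|\mathbf z\|>\varrho\}+\theta\,\mathrm{Vol}\big(\mathcal V_{\mathbf x}\cap\mathrm{Ball}(\mathbf A\mathbf x,\varrho)\big).$$

The regions are disjoint. Summed over $\mathbf x\in S\cap\mathrm{Cb}(a)$, the volumes on the right total at most $e^L(a+2\varrho\|\mathbf A^{-1}\|)^{2nt}$.

Average over these codewords, let $a\to\infty$ along a sequence that realizes the NLD, and then let $\varrho\to\infty$. The conditional average error probability is at least

$$\Pr\{f(\mathbf z)\le\theta\}-\theta e^{L-n\delta}.$$

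Choosing $\theta=e^{n\delta-L}/\sqrt n$ and averaging over the fading gives

$$P_e(S)\ge\Pr\{\imath\le n\delta-\tfrac12\ln n\}-n^{-1/2}.\tag{B.1}$$

**Direct part.** Siegel's mean value theorem [17] provides a random lattice $S$ of density $e^{n\delta}$ such that

$$E\Big\{\sum_{\mathbf x\in S\setminus\{0\}}g(\mathbf x)\Big\}=e^{n\delta}\int g$$

for every measurable $g\ge0$. By symmetry, assume that $0$ is sent. An error requires either $f(\mathbf z)\le\theta$, or $f(\mathbf z-\mathbf A\mathbf x)>\theta$ for some nonzero $\mathbf x\in S$.

The set of $\mathbf x\in\mathbb C^{nt}$ satisfying the last inequality has volume at most $e^{-L}/\theta$. Take $\theta=\sqrt n\,e^{n\delta-L}$, and average over the lattice, the fading and the noise. Some lattice of NLD $\delta$ then satisfies

$$P_e(S)\le\Pr\{\imath\le n\delta+\tfrac12\ln n\}+n^{-1/2}.\tag{B.2}$$

By the Berry–Esseen theorem, the right sides of (B.1) and (B.2) equal

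$$Q\!\left(\frac{n(\delta^*-\delta)\pm\frac12\ln n}{\sqrt{nV}}\right)+O(n^{-1/2}).$$

Solving for $\delta$ at error probability $\epsilon$ gives (1.1). ∎
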